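# A Final Linear Regime for ADMM on Degenerate Quadratic Programs with Generic Constraints and a Large Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boley showed that the Alternating Direction Method of Multipliers (ADMM) on a convex quadratic program eventually follows a single matrix recurrence if the primal and dual solutions are unique and strictly complementary. We prove the same conclusion without uniqueness or strict complementarity, for every solvable problem and every starting point, under two other assumptions: any $m$ columns of the $m\times n$ constraint matrix are independent, and the penalty satisfies $\rho\ge 1000\chi^2\Lambda$. Here $\Lambda$ is the norm of the reduced Hessian, which may be singular, and $\chi$ is a condition number of the constraints. An analogous result holds for small penalties. One example shows that the order $\chi^2\Lambda$ is optimal. A second shows that without a rank assumption the active set can change forever for every sufficiently large penalty.

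**Keywords:** ADMM, quadratic programming, degeneracy, active set.

**AMS Classification:** 65K05, 90C20, 90C25.

## 1 Introduction

We consider the Alternating Direction Method of Multipliers (ADMM) [2] on the quadratic program (QP)

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $Q$ is symmetric positive semi-definite and $A$ is $m\times n$ of rank $m$. Boley [1] wrote each pass as a matrix recurrence determined by flags, which record the bounds currently enforced. His main theorem assumes a unique, strictly complementary primal-dual solution. It concludes that the flags stop changing, so that ADMM ends as a power method and an eigenvalue gives its linear rate.

Linear convergence itself is now known without these assumptions [8, 18], with bounds on the rate in [14, 17]. These results do not show that a single matrix eventually governs the iteration. The identification theory of [10] does show this, but it assumes nondegeneracy. For degenerate problems, Lu and Yang [12] and Díaz, Izquierdo Lehmann, Lu and Yang [4] identify the strictly complementary indices and leave the others free to switch; see also [6]. The closest result to ours is by Liu, Lu and Ge [11]. They prove that the degenerate indices also settle for the primal-dual hybrid gradient method on *linear* programs. Finiteness of switching in general conewise linear systems is studied in [3].

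We settle the degenerate indices for ADMM on quadratic programs, subject to conditions on $A$ and on the penalty $\rho$. Let $\Lambda$ be the norm of the reduced Hessian and $\chi$ the condition number defined in section 3. Suppose that (1) is solvable, that any $m$ columns of $A$ are independent, and that $\rho\ge1000\chi^2\Lambda$. Theorem 11 shows that the flags then stop changing, from every starting point. Moreover, each degenerate entry either vanishes eventually or is asymptotic to a real geometric sequence. The condition on $A$ holds for almost every matrix, and only a local form of it is needed. This gives a rigorous counterpart to the observation in [1] that flags tend to persist when $\rho$ is large.

Neither restriction can be dropped, even when $Q$ is positive definite and the primal and dual solutions are unique. With $A$ as above and $\Lambda=1$, the flags can change forever for all $\chi\le\rho<\chi^2/2-1$. Without the rank condition, they can change forever on one fixed problem for all large $\rho$.

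The proof separates three ranges for the decay rate of the degenerate entries. The middle range is excluded by a positivity argument, which adapts the idea of [11]. The quadratic term creates a slow range and a fast range, and in each we construct a monotone energy for the rescaled iterates. This energy replaces the gradient interpretation of [13], which does not apply when equality constraints are present and $\rho$ is large. Obtaining a limiting direction from a Łojasiewicz-type inequality is in the spirit of [9], and the sign inequalities between different passes are of the kind used by Zames and Falb [19].

Norms are Euclidean unless marked otherwise. We write $\mathbb R^J$ for the vectors supported in an index set $J$, and $x_J$ for the part of $x$ in $\mathbb R^J$. The *rate* of a sequence $x^{[k]}$ is $\limsup_k\|x^{[k]}\|^{1/k}$.

Sections 2 and 3 derive the recurrence for the error. Section 4 locates the possible rates, and section 5 constructs the energy. The main theorem is in section 6, the two examples are in section 7, and section 8 concludes.

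## 2 ADMM Iteration

We use the splitting of [1, 2], with scaled multipliers $u$ and a fixed $\rho>0$.

> **Algorithm 1: One Pass of ADMM**
>
> 1. Let $x^{[k+1]}$ minimize $\frac12x^TQx+c^Tx+\frac\rho2\|x-z^{[k]}+u^{[k]}\|^2$ subject to $Ax=b$.
> 2. Set $s^{[k+1]}=x^{[k+1]}+u^{[k]}$.
> 3. Set $z^{[k+1]}=\max\{s^{[k+1]},0\}$ and $u^{[k+1]}=\min\{s^{[k+1]},0\}$.

After the first pass, the vector $s=z+u$ determines the state. The *flag matrix* $D^{[k]}$ is diagonal, with entry $+1$ where $s_i^{[k]}\ge0$ and $-1$ elsewhere.

Let the columns of $Z$ be an orthonormal basis of $\operatorname{null}(A)$. Let $\Lambda$ be the norm of the reduced Hessian $Z^TQZ$, and let $\mu$ be its smallest positive eigenvalue ($\mu=\infty$ if there is none).

**Lemma 1.** *Let $N=Z(I+Z^TQZ/\rho)^{-1}Z^T$. There is a constant vector $h$ such that*

$$s^{[k+1]}=N(z^{[k]}-u^{[k]})+u^{[k]}+h. \tag{2}$$

*If $P_1$ and $P_0$ are the orthogonal projectors onto $\operatorname{null}(A)$ and $\operatorname{null}(A)\cap\operatorname{null}(Q)$, then*

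$$(1-\Lambda/\rho)P_1\preceq N\preceq P_1,\qquad(1-\rho/\mu)(I-P_0)\preceq I-N\preceq I-P_0. \tag{3}$$

**Proof:** In step 1 write $x=x_0+Zy$ with $Ax_0=b$ and solve for $y$. This gives (2). The matrix $N$ vanishes on $\operatorname{range}(A^T)$. On $\operatorname{null}(A)$ it has the eigenvalues $\rho/(\rho+\theta)$, where $\theta$ runs through the eigenvalues of $Z^TQZ$. The value $\theta=0$ corresponds to $\operatorname{range}(P_0)$. This gives (3). ∎

We use the following standard result.

**Theorem 2.** [5, 7] *If (1) has an optimal solution, then from any starting point $s^{[k]}$ converges to a fixed point $s^*=z^*+u^*$ of (2). The vector $z^*$ is optimal, and $\rho u^*$ is a corresponding multiplier for the bounds.*

## 3 The Error as a Piecewise Linear Recurrence

Let $J_+$, $J_-$, $J_0$ be the index sets where $s^*$ is positive, negative and zero. Strict complementarity means $J_0=\emptyset$. Define the cones

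$$K=\{z:\ z_{J_-}=0,\ z_{J_0}\ge0\},\qquad K^\circ=\{u:\ u_{J_+}=0,\ u_{J_0}\le0\}.$$

Any $z\in K$ and $u\in K^\circ$ satisfy $z_iu_i\le0$ for all $i$. Every vector $e$ splits uniquely as $e=z+u$ with $z\in K$, $u\in K^\circ$ and $z_iu_i=0$ for all $i$. From now on $z$, $u$ and $w=z-u$ denote these parts of $e$. Thus $\|w\|=\|e\|$. Set

$$Te=Nw+u=Nz+(I-N)u,\qquad Fe=e-Te=z-Nw. \tag{4}$$

The error $e^{[k]}=s^{[k]}-s^*$ satisfies $e^{[k+1]}=Te^{[k]}$ whenever $\|e^{[k]}\|<\min_{i\notin J_0}|s_i^*|$. We call any sequence obeying this recurrence an *orbit*. The definition of $T$ makes sense for any partition $J_+,J_-,J_0$, and sections 3 to 5 treat an arbitrary one.

The map $T$ is continuous and positively homogeneous. Where $w=De$ for a flag matrix $D$, it coincides with

$$M_D=ND+\tfrac12(I-D)=\tfrac12\big(I+(2N-I)D\big).$$

We have $\|M_D\|\le1$, and $DM_DD$ is the iteration matrix of [1].

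For two vectors $e,e'$ we write $\delta e=e'-e$, $\delta z=z'-z$, $\delta T=Te'-Te$, and so on.

**Lemma 3.** *Let $\pi=\langle\delta z,\delta u\rangle$ and $\omega=\langle z,u'\rangle-\langle z',u\rangle$. Then $|\omega|\le\pi$, the vectors $\delta z,\delta u,\delta w$ have norm at most $\|\delta e\|$, and*

$$\langle\delta T,\delta F\rangle\ge\pi,\qquad\|\delta T\|^2+\|\delta F\|^2+2\pi\le\|\delta e\|^2. \tag{5}$$

**Proof:** We have $\pi=-\langle z,u'\rangle-\langle z',u\rangle$, a sum of two nonnegative terms. This gives $|\omega|\le\pi$ and the norm bounds. By (4), $\langle\delta T,\delta F\rangle=\pi+\langle\delta w,(N-N^2)\delta w\rangle\ge\pi$. The last inequality follows from $\delta e=\delta T+\delta F$. ∎

Let $L$ be a subspace, $P$ its orthogonal projector, and $P'=I-P$. Define $\chi=\chi(L)$ as the least number $\chi\ge1$ with the following property, for $R=P$ and for $R=P'$:

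$$R\text{ is injective on }\mathbb R^J\quad\Longrightarrow\quad\|x\|\le\chi\|Rx\|\ \text{ for all }x\in\mathbb R^J. \tag{6}$$

Clearly $\chi(L)=\chi(L^\perp)$. For $L=\operatorname{null}(A)$ this is the condition number of Stewart and Todd [15, 16], but we use only (6).

**Lemma 4.** *If $x_iy_i\le0$ for all $i$, then $\langle x,Py\rangle\le\chi\|P'x\|\,\|Py\|$. The same holds with $P$ and $P'$ exchanged.*

**Proof:** By Carathéodory's theorem for cones, $Py=P\tilde y$, where each nonzero $\tilde y_i$ has the sign of $y_i$ and $P$ is injective on the vectors supported in $\operatorname{supp}\tilde y$. Hence $\langle x,Py\rangle=\langle x,\tilde y\rangle-\langle P'x,\tilde y\rangle\le\|P'x\|\,\|\tilde y\|$. Now apply (6). ∎

In sections 4 and 5 we assume that $N$ is close to $P$, in the sense that

$$(1-q)P\preceq N\preceq P,\qquad0\le q<\tfrac12. \tag{7}$$

Then $E=P-N$ satisfies $E=PEP$ and $\|E\|\le q$, and (4) gives

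$$P'Te=P'u,\qquad PTe=Pz-Ew,\qquad P'Fe=P'z,\qquad PFe=Pu+Ew. \tag{8}$$

We call $L$ *transversal* to $\mathbb R^H$ if $L\cap\mathbb R^H=\{0\}$ or $L^\perp\cap\mathbb R^{H^c}=\{0\}$. Equivalently, $P'$ is injective on $\mathbb R^H$ or $P$ is injective on $\mathbb R^{H^c}$. For $L=\operatorname{null}(A)$, this says that the column submatrix $A_H$ has full column rank or full row rank. Our rank conditions are:

- **(R+)** $L$ is transversal to $\mathbb R^H$ whenever $J_+\subseteq H\subseteq J_+\cup J_0$.
- **(R−)** $L$ is transversal to $\mathbb R^H$ whenever $J_-\subseteq H\subseteq J_-\cup J_0$.

Each condition remains true when indices are moved from $J_0$ to $J_+$ or $J_-$.

## 4 Convergence Properties

### 4.1 Spectral Properties

Let $M$ be the matrix $M_D$ with flags $+1$ on $J_+\cup J_0$ and $-1$ on $J_-$. Then

$$Te-Me=(I-2N)u_{J_0},\qquad\text{so}\qquad\|Te-Me\|\le\|e_{J_0}\|. \tag{9}$$

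The matrix $M$ may have complex eigenvalues of intermediate modulus. The next lemma shows that the degenerate entries cannot decay at such a rate.

**Lemma 5.** *Under (7), for any orbit the rate $\lambda_*$ of $e^{[k]}_{J_0}$ lies outside the interval $(q,1-q)$.*

**Proof:** Suppose that $q<\lambda_*<1-q$. For any pair $(z,u)\in K\times K^\circ$, complementary or not, put

$$\Phi_\lambda(z,u)=(N-\lambda I)z+((1-\lambda)I-N)u.$$

a. Let $q<\lambda<1-q$. The two matrices in $\Phi_\lambda$ commute. On $L$ the first is positive definite and the second is negative definite, and on $L^\perp$ the signs are reversed. So $\Phi_\lambda(z,u)=0$ implies $u=Sz$ for a positive definite $S$. Since $\langle z,u\rangle\le0$, this forces $z=u=0$.

b. Fix $\lambda_1\in(\lambda_*,1-q)$. By (a) and compactness there is $\gamma>0$ such that $\|\Phi_\lambda(z,u)\|\ge\gamma(\|z\|_1+\|u\|_1)$ on $K\times K^\circ$ for all $\lambda\in[\lambda_*,\lambda_1]$. Take $\lambda\in(\lambda_*,\lambda_1]$. The pairs with $\sum_{i\in J_0}(z_i-u_i)=1$ have a convex image under $\Phi_\lambda$, at distance at least $\gamma$ from $0$. Separation, homogeneity and continuity give a vector $\ell$ with $\|\ell\|\le1/\gamma$ and $\langle\ell,\Phi_\lambda(z,u)\rangle\ge\sum_{i\in J_0}(z_i-u_i)$ on $K\times K^\circ$. In particular,

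$$\langle\ell,Te-\lambda e\rangle\ge\|e_{J_0}\|_1\quad\text{for all }e. \tag{10}$$

c. Let $U=\{e:(M^je)_{J_0}=0\text{ for }0\le j<n\}$. This subspace is $M$-invariant, and $T=M$ on it. By (a), $M-\lambda I$ maps $U$ onto $U$. Applying (10) to $\pm e\in U$ shows that $\ell\perp U$.

d. Put $a_k=\|e^{[k]}_{J_0}\|_1$ and $t_k=-\langle\ell,e^{[k]}\rangle$. The distance from $e$ to $U$ is at most a constant times $\sum_{j<n}\|(M^je)_{J_0}\|$. By (9), $\|e^{[k+j]}-M^je^{[k]}\|\le a_k+\dots+a_{k+j-1}$. Therefore

$$|t_k|\le C(a_k+\dots+a_{k+n-1}), \tag{11}$$

with a constant $C\ge2$ independent of $k$ and $\lambda$.

e. By (10), $t_{k+1}\le\lambda t_k-a_k$. So $\lambda^{-k}t_k$ is nonincreasing, and it tends to $0$ by (11). Hence $t_k\ge0$ and $a_k\le t_k$. Moreover,

$$t_{k+n}\le\lambda^n\big(t_k-a_k-\dots-a_{k+n-1}\big)\le\lambda^n(1-1/C)\,t_k.$$

Thus $\lambda_*^n\le\lambda^n(1-1/C)$. Letting $\lambda\downarrow\lambda_*$ gives a contradiction. ∎

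The whole error may decay more slowly than its degenerate part. The slower modes can be removed exactly.

**Lemma 6.** *Let $e^{[k]}\to0$ be an orbit, and let $\lambda_*$ be the rate of $e^{[k]}_{J_0}$. There is a vector $\zeta$ such that $e^{[k]}-M^k\zeta$ is an orbit that tends to $0$, has rate $\lambda_*$, and has the same entries on $J_0$. If $e^{[k]}_{J_0}$ is not eventually zero, then $\lambda_*>0$.*

**Proof:** If $\lambda_*=1$, take $\zeta=0$. Otherwise proceed as follows.

a. Write $\mathbb R^n=X\oplus Y$, where $X$ and $Y$ are the invariant subspaces of $M$ for the eigenvalues of modulus $>\lambda_*$ and $\le\lambda_*$. By (9), $\xi^{[k]}=e^{[k+1]}-Me^{[k]}$ has rate at most $\lambda_*$. With subscripts denoting components, define

$$\zeta^{[k]}=e_X^{[k]}+\sum_{j\ge0}(M|_X)^{-j-1}\xi_X^{[k+j]}.$$

The series converges, and $\zeta^{[k+1]}=M\zeta^{[k]}$. Both the series and $e_Y^{[k]}$ have rate at most $\lambda_*$. Hence so does $e^{[k]}-\zeta^{[k]}$.

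b. It follows that $\zeta^{[k]}_{J_0}$ has rate at most $\lambda_*$. Its entries are exponential polynomials in $k$ whose bases all have modulus greater than $\lambda_*$, so they vanish identically. Hence $T(e^{[k]}-\zeta^{[k]})=Te^{[k]}-M\zeta^{[k]}$, and $\zeta=\zeta^{[0]}$ has the required properties.

c. Suppose that $e'=Te$ and $Te'=0$. By (5), $T$ is monotone. Comparing $e$ with $te'$ gives $\langle e',e-te'\rangle\ge0$ for all $t>0$, so $e'=0$. The range of $T$ is a finite union of polyhedral cones and is therefore closed. By compactness, $\|Te'\|\ge\gamma\|e'\|$ on this range for some $\gamma>0$. So an orbit that never vanishes has positive rate, which proves the last claim. ∎

### 4.2 Slow and Fast Regimes

In the rest of section 4 and in section 5 we assume (7) with

$$q=\frac1{1000\chi^2}.$$

An orbit tending to $0$ is *slow* if its rate is at least $1-q$, and *fast* if its rate lies in $(0,q]$. We put $(\alpha,\beta)=(z,u)$ in the slow case and $(\alpha,\beta)=(u,z)$ in the fast case.

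**Lemma 7.** *On a slow or fast orbit, all sufficiently late iterates satisfy*

$$\alpha\ne0,\qquad\|P'\alpha\|\le7q\|\alpha\|,\qquad\|P\beta\|\le7q\|\alpha\|. \tag{12}$$

**Proof:** Let $e,e',e''$ be consecutive iterates. They are nonzero because the rate is positive. Steps (a) and (b) treat a fast orbit, and steps (c) to (e) treat a slow one.

a. By (8) and Lemma 4,

$$\|z'\|^2=\langle Pz',e'\rangle+\langle z',P'u\rangle\le2\chi\|Pz'\|\,\|e'\|\le2\chi\big(\|e''\|+q\|e'\|\big)\|e'\|, \tag{13}$$

$$\begin{aligned}\|u'\|^2&=\langle P'u',e'\rangle+\langle u',Pz\rangle-\langle u',Ew\rangle\\&\le\|e''\|\,\|e'\|+\chi\|e''\|\big(\|e'\|+q\|e\|\big)+q\|e'\|\,\|e\|.\end{aligned}$$

If $\|e'\|>4q\|e\|$, adding these gives $(\frac34-2\chi q)\|e'\|\le\frac{17}4\chi\|e''\|$. Hence $\|e''\|\ge\|e'\|/(6\chi)>4q\|e'\|$. By induction the rate would be at least $4q$.

b. A fast orbit therefore has $\|Te\|\le4q\|e\|$ at every pass. By (8), $\|P'u\|$ and $\|Pz\|$ are at most $5q\|e\|$. After the first pass, (13) gives $\|z\|^2\le10\chi q\|e\|^2$, so $\|u\|\ge0.99\|e\|$. This proves (12).

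c. Now put $d=e'-e=-Fe$, $d'=e''-e'$ and $\Delta=\|d\|^2-\|d'\|^2$. By (5), $\Delta\ge\|d-d'\|^2+2\pi$. Let $f=P'z+Pu$ and $g=P'\delta z+P\delta u$. By (8), $f=-d-Ew$ and $g=d-d'-E\,\delta w$. We have $z_i\,\delta u_i\le0$ and $u_i\,\delta z_i\le0$ for all $i$, so Lemma 4 gives

$$-\langle d,f\rangle=\pi-\langle g,f\rangle+\langle z,P\delta u\rangle+\langle u,P'\delta z\rangle\le\pi+2\chi\|f\|\,\|g\|.$$

Suppose that $\|d\|>4q\|e\|$. Then $-\langle d,f\rangle\ge\frac34\|d\|^2$ and $\|f\|\le\frac54\|d\|$. Also $\|g\|\le\sqrt\Delta+q\|d\|$ and $\pi\le\frac12\|d\|\sqrt\Delta$. It follows that $(\frac34-\frac52\chi q)\|d\|\le3\chi\sqrt\Delta$, so $\Delta\ge\|d\|^2/(25\chi^2)$. We have shown

$$\|d\|>4q\|e\|\quad\Longrightarrow\quad\|d'\|\le(1-20q)\|d\|. \tag{14}$$

d. If the premise of (14) held at every pass, then $e^{[k]}=-\sum_{j\ge k}d^{[j]}$ would have rate at most $1-20q$. So a slow orbit has $\|d\|\le5q\|e\|$ at some pass. This inequality persists. Indeed, it gives $\|e'\|\ge(1-5q)\|e\|$, and either $\|d'\|\le\|d\|\le4q\|e\|$ or (14) applies. In both cases $\|d'\|\le5q\|e'\|$. By (8), $\|P'z\|$ and $\|Pu\|$ are eventually at most $6q\|e\|$.

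e. By (8), $P'e^{[k]}=\sum_{j\ge k}P'z^{[j]}$. This vector lies in the closed polyhedral cone $P'K$, so it equals $P'\tilde z$ for some $\tilde z\in K$. For $e=e^{[k]}$ with $k$ large, Lemma 4 gives

$$\|u\|^2=\langle Pu,e\rangle+\langle u,P'\tilde z\rangle\le2\chi\|Pu\|\,\|e\|\le12\chi q\|e\|^2.$$

Hence $\|z\|\ge0.99\|e\|$, and (12) follows. ∎

The rank conditions enter only through the next lemma, which controls differences of the smaller part $\beta$.

**Lemma 8.** *Let $e$ and $e'$ both satisfy (12). In the slow case, under (R+),*

$$\|\delta u\|\le\chi\|\delta F\|+\|\delta e\|/32.$$

*In the fast case, under (R−),*

$$\|\delta z\|\le\chi\|\delta T\|+\|\delta e\|/32.$$

**Proof:**

a. Choose a set $H_1$ as in the relevant rank condition, with $\alpha\in\mathbb R^{H_1}$ and $\beta\in\mathbb R^{H_1^c}$. Choose $H_2$ likewise for $e'$. Since $7\chi q<1$, (6) and (12) show that $P'$ is not injective on $\mathbb R^{H_1}$. So $P$ is injective on $\mathbb R^{H_1^c}$, and $\|\beta\|\le7\chi q\|\alpha\|$. The same bound holds for $e'$.

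b. The rank condition also covers $H=H_1\cap H_2$, and $\delta\beta\in\mathbb R^{H^c}$. If $P$ is injective on $\mathbb R^{H^c}$, then $\|\delta\beta\|\le\chi\|P\delta\beta\|$.

c. Otherwise $P'$ is injective on $\mathbb R^H$, so $\|\alpha_H\|\le\chi(7q\|\alpha\|+\|\alpha_{H^c}\|)$. Hence $\|\alpha\|\le2.1\chi\|\alpha_{H^c}\|$, and similarly for $\alpha'$. On $H^c$ the vectors $\alpha$ and $\alpha'$ have disjoint supports, so $\|\alpha_{H^c}\|$ and $\|\alpha'_{H^c}\|$ are at most $\|\delta\alpha\|\le\|\delta e\|$. By (a),

$$\|\delta\beta\|\le7\chi q\big(\|\alpha\|+\|\alpha'\|\big)\le0.03\|\delta e\|.$$

d. In either case $\|\delta\beta\|\le\chi\|P\delta\beta\|+0.03\|\delta e\|$. By (8), $\|P\delta u\|\le\|\delta F\|+q\|\delta e\|$ and $\|P\delta z\|\le\|\delta T\|+q\|\delta e\|$. Since $\chi q+0.03<1/32$, the result follows. ∎

## 5 A Rescaled Energy with Monotonic Behavior

For an orbit $e^{[k]}$ and a number $\lambda>0$, define

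$$p^{[k]}=\lambda^{-k}e^{[k]},\qquad r_k=\|p^{[k+1]}-p^{[k]}\|,\qquad\mathcal E_k=\langle w(p^{[k]}),\,p^{[k+1]}-p^{[k]}\rangle.$$

By homogeneity, $Tp^{[k]}=\lambda p^{[k+1]}$.

**Lemma 9.** *For a slow orbit under (R+), let $1-q\le\lambda\le1$ and $V_k=\mathcal E_k-25\chi^2r_k^2$. For a fast orbit under (R−), let $0<\lambda\le2q$ and $V_k=-\mathcal E_k+r_k^2/8$. There is a pass $k_1$, independent of $\lambda$, such that*

$$V_{k+1}-V_k\ge\tfrac12r_k^2\qquad(k\ge k_1).$$

**Proof:** Choose $k_1$ so that (12) holds from pass $k_1$ on. Condition (12) is unaffected by positive scaling. Let $p,p',p''$ be consecutive rescaled iterates, and let $z,u,w$ and the differences $\delta$ refer to the pair $p,p'$. Put $d=p'-p$, $d'=p''-p'$, $r=\|d\|$ and $r'=\|d'\|$. Then $\delta T=\lambda d'$ and $\delta F=d-\lambda d'$.

a. We have $Nw=\lambda p'-u$ and $Nw'=\lambda p''-u'$. The symmetry $\langle w',Nw\rangle=\langle w,Nw'\rangle$ gives $\langle w,p''\rangle=\langle w',p'\rangle+\omega/\lambda$. Direct expansion gives $\langle w,p'\rangle-\langle w',p\rangle=2\omega$. Therefore

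$$\mathcal E_{k+1}-\mathcal E_k=\langle\delta w,d'\rangle+\langle w,p''-2p'+p\rangle=\langle\delta w,d+d'\rangle+(1/\lambda-2)\,\omega. \tag{15}$$

b. In the slow case put $f=\|\delta F\|\le r$. Then $r'\le r/\lambda$ and $\langle d,d'\rangle\ge r^2-rf$. Also $|1/\lambda-2|\le1$ and $|\omega|\le\pi\le r\|\delta u\|$. Substituting $\delta w=d-2\,\delta u$ in (15) and using Lemma 8,

$$\mathcal E_{k+1}-\mathcal E_k\ge2r^2-rf-6r\|\delta u\|\ge1.8r^2-7\chi rf\ge1.3r^2-25\chi^2f^2.$$

By (5), $\lambda^2r'^2\le r^2-f^2$, so $r^2-r'^2\ge f^2-3qr^2$. Hence $V_{k+1}-V_k\ge(1.3-75\chi^2q)r^2\ge r^2$.

c. In the fast case (5) gives $\lambda\langle d,d'\rangle\ge\pi$, so $\langle d,d'\rangle\ge(1/\lambda-2)|\omega|$. Lemma 8 gives $\|\delta z\|\le\chi\lambda r'+r/32\le(r+r')/32$. Substituting $\delta w=2\,\delta z-d$ in (15),

$$\mathcal E_k-\mathcal E_{k+1}\ge r^2-2\|\delta z\|(r+r')\ge r^2-\tfrac18(r^2+r'^2).$$

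Hence $V_{k+1}-V_k\ge\frac34r^2$. ∎

**Lemma 10.** *Consider a slow orbit under (R+) or a fast orbit under (R−), with rate $\lambda_*$. There are a vector $v$ and a number $\theta<1$ such that $Tv=\lambda_*v$ and*

$$\lambda_*^{-k}e^{[k]}=v+O(\theta^k).$$

**Proof:**

a. If $\lambda>\lambda_*$ is allowed in Lemma 9, or if $\lambda=\lambda_*=1$, then $p^{[k]}\to0$ and so $V_k\to0$. By monotonicity, $V_k\le0$ for $k\ge k_1$. Each $V_k$ is continuous in $\lambda$, so this also holds at $\lambda=\lambda_*$. Fix this value. Lemma 9 gives

$$\sum_{j\ge k}r_j^2\le-2V_k\qquad(k\ge k_1).$$

b. Let $p=p^{[k]}$ and choose a flag matrix with $w(p)=Dp$. The matrix $W=D(M_D-\lambda I)$ is symmetric, $\lambda\mathcal E_k=\langle p,Wp\rangle$, and $\lambda r_k=\|Wp\|$. With $W^+$ the pseudo-inverse, $|\langle p,Wp\rangle|\le\|W^+\|\,\|Wp\|^2$. There are finitely many $D$, so $-2V_k\le Cr_k^2$ for a constant $C\ge2$.

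c. The tails $\sum_{j\ge k}r_j^2$ therefore shrink by the factor $1-1/C$ at each pass. So $p^{[k]}$ converges geometrically to some $v$. Passing to the limit in $Tp^{[k]}=\lambda p^{[k+1]}$ gives $Tv=\lambda v$. ∎

## 6 Degenerate Solutions: Linear Convergence with Fixed Flags

**Theorem 11.** *Suppose (1) has an optimal solution. Run ADMM from any starting point, and let $s^*$ be its limit. Assume either*

*(i) $L=\operatorname{null}(A)$ and $\rho\ge1000\,\chi(L)^2\Lambda$, or*

*(ii) $L=\operatorname{null}(A)\cap\operatorname{null}(Q)$ and $\rho\le\mu/(1000\,\chi(L)^2)$.*

*Assume also that (R+) and (R−) hold at $s^*$. In case (i) they hold at every possible limit if any $m$ columns of $A$ are independent. Then there is a pass $k_0$ with the following properties.*

*a. For $k\ge k_0$, each entry of $s^{[k]}$ is always positive, always negative or always zero. In particular the flag matrix is a constant $D$.*

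*b. For $k\ge k_0$ we have $s^{[k]}-s^*=M_D^{\,k-k_0}(s^{[k_0]}-s^*)$. Either the iteration terminates, or its rate is less than $1$ and equals the modulus of an eigenvalue of $M_D$.*

*c. For each $i\in J_0$, either $s_i^{[k]}=0$ for all $k\ge k_0$, or $s_i^{[k]}=(\gamma_i+o(1))\lambda_i^k$, where $\gamma_i\ne0$ and $\lambda_i\in(0,1)$ is an eigenvalue of $M_D$.*

**Proof:** Discard finitely many passes, so that $e^{[k]}=s^{[k]}-s^*$ is an orbit. Consider case (i). By (3), assumption (7) holds with $q=1/(1000\chi^2)$.

If $e^{[k]}_{J_0}$ is eventually zero, all signs are eventually constant. Otherwise let $\lambda_*$ be its rate. By Lemmas 5 and 6, there is a slow or fast orbit of rate $\lambda_*$ with the same entries on $J_0$. Lemma 10 gives

$$\lambda_*^{-k}e^{[k]}_{J_0}=v_{J_0}+O(\theta^k),\qquad Tv=\lambda_*v.$$

Here $v_{J_0}\ne0$, since otherwise the rate of $e^{[k]}_{J_0}$ would be at most $\theta\lambda_*$. Since $e^{[k]}\to0$, it follows that $\lambda_*<1$.

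Each index $i\in J_0$ with $v_i\ne0$ now has the asymptotic form in (c), and $s_i^{[k]}=e_i^{[k]}$ eventually has the sign of $v_i$. Move these indices to $J_+$ or $J_-$ according to that sign. A tail of $e^{[k]}$ is an orbit for the new partition, and both rank conditions still hold. Repeating the argument at most $n$ times proves (a) and the asymptotic forms in (c).

At each stage the final flags agree with the signs of the nonzero entries of $v_{J_0}$. Hence $M_Dv=Tv=\lambda_*v$, which completes (c). With fixed flags, each entry of the error is eventually an exponential polynomial whose bases are eigenvalues of $M_D$. The error tends to $0$, so only bases of modulus less than $1$ occur. This proves (b).

In case (ii), replace $e$ by $-e$ and exchange $J_+$ with $J_-$. By (4), the result is an orbit of the same kind with $I-N$ in place of $N$, and its linear pieces are the same matrices. By (3), assumption (7) holds for $I-N$ and the subspace $L^\perp$. We have $\chi(L^\perp)=\chi(L)$, and $L$ is transversal to $\mathbb R^H$ exactly when $L^\perp$ is transversal to $\mathbb R^{H^c}$. So the preceding argument applies. ∎

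When $J_0=\emptyset$, the proof stops at its first step and uses no assumption on $\rho$ or on ranks. This is the situation covered by the main theorem of [1].

Sparse matrices often have dependent sets of $m$ columns. For them, the usual linear independence constraint qualification gives the following weaker statement.

**Corollary 12.** *Suppose (1) has an optimal solution, $\rho\ge1000\,\chi(\operatorname{null}A)^2\Lambda$, and $A_{J_+}$ has rank $m$ at the limit. Then any entry of $s^{[k]}$ that changes sign infinitely often has rate at most $\Lambda/\rho$. Moreover, for some $D$, $\zeta$ and $k_0$, the sequence $s^{[k]}-s^*-M_D^{\,k-k_0}\zeta$ has rate at most $\Lambda/\rho$.*

**Proof:** The rank assumption implies (R+). Run the preceding proof as long as the remaining degenerate part has rate at least $1-q$. When this fails, Lemma 5, applied with $\Lambda/\rho$ in place of $q$, shows that its rate is at most $\Lambda/\rho$. Lemma 6 gives the last claim. ∎

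**Remark 13.** For a QP over the simplex, $A=(1,\dots,1)$ and $\chi^2=n$. So the flags settle for every $Q\succeq0$, every $c$ and every starting point once $\rho\ge1000\,n\|Q\|$.

## 7 Examples

In both examples $Q$ is positive definite and the primal and dual solutions are unique. Of the hypotheses in [1], only strict complementarity fails.

Both examples use the following observation. If all linear pieces of $T$ are invertible, then preimages of null sets are null. Hence almost no orbit ever meets a given proper subspace.

**Example 1: the order $\chi^2\Lambda$ is optimal.** Fix a number $\chi\ge3$ and let

$$Q=I_3,\qquad A=a^T=\big(1/\chi,\ \sqrt{1-2/\chi^2},\ 1/\chi\big),\qquad b=a_1,\qquad c=(-1,1,0)^T.$$

No entry of the unit vector $a$ vanishes, so the rank conditions hold. Also $\Lambda=1$ and $\chi(\operatorname{null}A)=1/\min_ia_i=\chi$. The unique fixed point is $s^*=(1,-1/\rho,0)^T$.

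**Proposition 14.** *In Example 1, let $\chi\le\rho<\chi^2/2-1$. For almost every $s^{[0]}$ with $\|s^{[0]}-s^*\|<1/\rho$, the flags change infinitely often.*

**Proof:** Here $N=\nu(I-aa^T)$ with $\nu=\rho/(\rho+1)$. The two pieces of $T$ have positive flags on $J=\{1,3\}$ and on $J=\{1\}$. Put $\kappa=\|a_{J^c}\|^2$, which is $1-2/\chi^2$ or $1-1/\chi^2$ respectively.

The plane spanned by $a_J$ and $a_{J^c}$ is invariant under $M_D$. Its normal line is an eigenline, with eigenvalue $\nu$ or $1-\nu<\nu$. On the plane, $M_D$ has trace $1-\nu+2\nu\kappa$ and determinant $\nu\kappa$. The discriminant is $\nu^2(\rho^{-2}-4\kappa(1-\kappa))$, which is negative because $\rho\ge\chi$. So the two eigenvalues are nonreal, with modulus $\sqrt{\nu\kappa}$. This exceeds $\nu$ because $\rho+1<\chi^2/2$.

Suppose the flags are constant from some pass on and the error has a nonzero component in the plane. The third coordinate does not vanish identically on the plane. So the leading term of $e_3^{[k]}$ is $C(\nu\kappa)^{k/2}\cos(k\vartheta+\varphi)$, with $C\ne0$ and $0<\vartheta<\pi$. Then $e_3^{[k]}$ takes both signs infinitely often, a contradiction. An orbit whose flags settle must therefore meet one of the two eigenlines. Both pieces are invertible, so such starting points form a null set. ∎

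**Example 2: a rank condition is needed.** Let $n=6$, $b=0$, and

$$A=g^T=(0,0,1,-1,1,0),\qquad c=(0,0,0,0,1,1)^T,$$

$$Q=\begin{pmatrix}I_2&B^T\\B&50I_4\end{pmatrix},\qquad B^T=\begin{pmatrix}2&-1&-3&4\\-1&2&3&4\end{pmatrix}.$$

A bar denotes the last four entries of a vector. We have $B^T\bar g=0$ and $B^TB=\begin{pmatrix}30&3\\3&30\end{pmatrix}$, so $Q$ is positive definite. The solution is $x^*=0$. The sign conditions on the multipliers of $x_3$ and $x_4$ force the equality multiplier to vanish. Hence $s^*=-c/\rho$ is the unique fixed point, with $J_0=\{1,2,3,4\}$ and $J_-=\{5,6\}$. Condition (R+) fails for $H=\{1,2\}$.

Let $v=(1,1,0,0,0,0)^T/\sqrt2$ and $\mathcal C=\{e:\langle v,e\rangle\ge\|e\|/2\}$.

**Proposition 15.** *In Example 2, for every sufficiently large $\rho$ and almost every $e^{[0]}\in\mathcal C$ with $\|e^{[0]}\|<1/\rho$, the flags change infinitely often.*

**Proof:** Put $\varepsilon=1/\rho$. We have $Te=x+u$, where $x=Nw$ is characterized by

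$$g^Tx=0,\qquad x+\varepsilon Qx-w\in\mathbb Rg. \tag{16}$$

a. *All pieces are invertible.* If $M_De=0$, then $x=-u$ and $\varepsilon Qx-z\in\mathbb Rg$, where $z$ and $u$ are the parts of $e$ selected by $D$. The inner product with $x$ gives $x=0$. Then $z\in\mathbb Rg$ and $z_5=0$, so $e=0$.

b. *The cone $\mathcal C$ is invariant for small $\varepsilon$.* Since $\|Qv\|<6$, (16) gives

$$\langle v,Te\rangle=\langle v,z\rangle-\varepsilon\langle Qv,x\rangle\ge(1-12\varepsilon)\langle v,e\rangle\qquad(e\in\mathcal C). \tag{17}$$

As $\|Te\|\le\|e\|$, this settles the case $\langle v,e\rangle\ge0.6\|e\|$. For the remaining unit vectors it suffices to show $\|Te\|\le1-12\varepsilon$.

Suppose this fails along a sequence $\varepsilon\to0$ with $e$ convergent. By (16),

$$\|Fe\|^2+2\varepsilon x^TQx=1-\|Te\|^2<24\varepsilon.$$

In the limit, (8) gives $g^Tz=0$ and $u\in\mathbb Rg$. Since $u_3,u_4\le0$, we get $u=0$. Thus $x$ and $e$ have a common limit $(\xi_1,\xi_2,\eta,\eta,0,0)^T\ge0$, at which $e^TQe\le12$. But $\|\xi\|^2\le2\langle v,e\rangle^2\le0.72$, so $2\eta^2\ge0.28$ and

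$$e^TQe=\|\xi\|^2+2\eta(\xi_1+\xi_2)+100\eta^2\ge14.$$

This is a contradiction.

c. *Orbits whose flags settle.* Suppose a nonzero orbit in $\mathcal C$ eventually has constant flags, positive exactly on $J\subseteq\{1,2,3,4\}$. If $3,4\notin J$, then $g^TTe=g^Tu=g^Te$ on its tail. The orbit tends to $0$, so it meets the hyperplane $g^\perp$. By (a), such starting points form a null set. It remains to exclude, for small $\varepsilon$, the case where $J$ contains $3$ or $4$.

d. *Reduction to an eigenvector.* The closed convex cone generated by the tail lies in $\mathcal C$ and in one linear piece of $T$, and it is invariant. By (17) and Brouwer's theorem, it contains a unit eigenvector $e=z+u$ with eigenvalue $\lambda\in[1-12\varepsilon,1]$. Write $1/\lambda=1+\varepsilon\tau$ and $u=\varepsilon y$. Then $0\le\tau\le13$, and (16) becomes

$$X=z-\varepsilon^2\tau y,\qquad g^TX=0,\qquad QX-\tau z+y=\sigma g, \tag{18}$$

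where $X=x/\lambda$ and $\sigma$ is a scalar. Here $0\le z\in\mathbb R^J$, $y\in\mathbb R^{J^c}$, and $y_i\le0$ for $i\le4$.

Suppose such solutions exist along a sequence $\varepsilon\to0$, with $J$ fixed. Since $y_3=0$ or $y_4=0$, the scalar $\sigma$ is bounded, and hence so is $y$. Pass to a subsequence on which everything converges. Then $X$ and $z$ tend to a vector $(\xi_1,\xi_2,\eta,\eta,0,0)^T\ge0$ with $\xi\ne0$.

e. *Both $3$ and $4$ lie in $J$.* Adding rows 3 and 4 of (18) gives, in the limit, $\xi_1+\xi_2+(100-2\tau)\eta=0$. This is impossible.

f. *Exactly one of them lies in $J$.* The map $T$ commutes with the symmetry that exchanges coordinates 1 and 2, exchanges 3 and 4, and negates 5. So we may assume $3\in J$ and $4\notin J$. From $g^TX=0$ we get $z_3=\varepsilon^2\tau\,g^Ty$, so $\bar X=O(\varepsilon^2)$.

In the limit, rows 1 and 2 of (18) give $\tau=1$, and the other rows give $\bar y=\sigma\bar g-B\xi$. Thus $g^Ty=3\sigma$, and $y_3=0$ gives $\sigma=2\xi_1-\xi_2$. Since $z_3\ge0$,

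$$\xi_2\le2\xi_1. \tag{19}$$

Furthermore,

$$\frac{B^T\bar X}{\varepsilon^2\tau}\longrightarrow3\sigma\begin{pmatrix}2\\-1\end{pmatrix}+B^TB\xi=W\xi,\qquad W=\begin{pmatrix}42&-3\\-3&33\end{pmatrix}.$$

So rows $i=1,2$ of (18) read

$$(1-\tau)z_i+(1-\varepsilon^2\tau)y_i+\varepsilon^2\tau\big((W\xi)_i+o(1)\big)=0.$$

If one of these indices is not in $J$, then $z_i=0$ and $y_i\le0$ give $(W\xi)_i\ge0$. But $\xi_i=0$ gives $(W\xi)_i<0$. So $1,2\in J$, and $W\xi$ is parallel to $\xi$. This means $\xi_1^2+\xi_2(3\xi_1-\xi_2)=0$, which is impossible for a nonzero $\xi\ge0$ satisfying (19). ∎

## 8 Conclusions

On a solvable convex QP whose constraint matrix has any $m$ columns independent, a penalty $\rho\ge1000\chi^2\Lambda$ forces ADMM into a final regime governed by one matrix. The spectral analysis of [1] then applies without uniqueness or strict complementarity. The examples show that the order of this threshold is optimal and that the rank assumption cannot simply be omitted.

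We have not optimized the constant $1000$, bounded the number of passes before the final regime, or claimed that these penalties give the fastest convergence. Example 2 violates (R+). Whether (R−) is also needed, or whether the remainder in Corollary 12 can always be removed, is left open.

## References

[1] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM J. Optim.*, 23(4):2183–2207, 2013.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1):1–122, 2011.

[3] J. Daafouz, J. Lohéac, I.-C. Morărescu, and R. Postoyan. Discrete-time conewise linear systems with finitely many switches. arXiv:2406.12530.

[4] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

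[5] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

[6] J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28(4):2975–3000, 2018.

[7] D. Gabay. Applications of the method of multipliers to variational inequalities. In M. Fortin and R. Glowinski, editors, *Augmented Lagrangian Methods*. North-Holland, 1983.

[8] D. Han and X. Yuan. Local linear convergence of the alternating direction method of multipliers for quadratic programs. *SIAM J. Numer. Anal.*, 51(6):3446–3457, 2013.

[9] K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152(3):763–792, 2000.

[10] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optim. Theory Appl.*, 172:874–913, 2017.

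[11] T. Liu, H. Lu, and D. Ge. On finite identification in PDHG for linear programming. arXiv:2612.41255.

[12] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.

[13] P. Patrinos, L. Stella, and A. Bemporad. Douglas-Rachford splitting: complexity estimates and accelerated variants. In *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[14] A. U. Raghunathan and S. Di Cairano. ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection. arXiv:1411.7288.

[15] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[16] M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38(6):1006–1018, 1990.

[17] K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540.

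[18] W. H. Yang and D. Han. Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. *SIAM J. Numer. Anal.*, 54(2):625–640, 2016.

[19] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1):89–108, 1968.
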